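# The Memory Needed to Count Distinct Elements Under Person-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knop and Steinke privately compute a lower bound on the number of distinct items in a dataset where each person may hold arbitrarily many items. Their algorithms store the dataset, whereas a non-private count with relative error $\alpha$ needs only $\tilde O(1/\alpha^2)$ bits. We ask how much memory their guarantee requires.

We give one-pass $\varepsilon$-DP algorithms that match their accuracy up to relative error $\alpha$ and logarithmic factors. The algorithms use $\tilde O(1/\alpha^2+1/(\alpha\varepsilon^2))$ bits on insertion-only streams and $\tilde O(1/(\alpha^2\varepsilon)+1/(\alpha\varepsilon^2))$ bits with deletions. For any constant $\eta>0$ and $\alpha\le\varepsilon^\eta$, we prove unconditionally that the second bound is optimal up to logarithmic factors, and that the first is optimal up to a further factor $\varepsilon^{-\eta}$ in its last term.

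## 1 Introduction

Distinct counts over large logs are usually computed with small sketches. Suppose that a log consists of (person, search query) pairs and that we wish to publish the number of different queries under differential privacy (DP). One person may be responsible for most of this number, so we must know how the queries are shared among people. An ordinary sketch discards that information.

Formally, a dataset is $D=(u_1,\dots,u_n)$, where person $i$ *holds* the items in $u_i\subseteq[n]$, and $\mathrm{DC}(D)=|\bigcup_i u_i|$. Knop and Steinke [KS23] seek a private high-confidence lower bound on $\mathrm{DC}(D)$. They obtain it from the max-flow value

$$\mathrm{DC}(D;\ell)=\max\Big\{\Big|\bigcup_i v_i\Big| : v_i\subseteq u_i,\ |v_i|\le\ell\Big\},$$

which has sensitivity $\ell$, by choosing $\ell$ to balance bias against noise. Accordingly, we call an algorithm **$(\alpha,\tau,\beta)$-accurate** if on every input its output $\nu$ satisfies

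$$\mathbb P\Big[\mathrm{DC}(D)\ \ge\ \nu\ \ge\ \max_{\ell\in\mathbb N}\ (1-\alpha)\,\mathrm{DC}(D;\ell)-\tau\ell\Big]\ge1-\beta. \tag{1}$$

With unlimited memory, $\alpha=0$ and $\tau=\tilde O(1/\varepsilon)$ are achievable [DFYTM22, KS23]. Our question is how much memory it takes to keep $\tau=\tilde O(1/\varepsilon)$.

The input is a stream of updates to pairs $(i,x)\in[n]^2$, in any order and with repetitions. An *insertion-only* stream only inserts pairs. A *dynamic* stream may also delete them, with multiplicities staying in $\{0,\dots,n\}$. The dataset consists of the pairs present at the end. Two streams are *neighboring* if one results from removing all updates of one person from the other.

Only the final output must be private. *Space* is the worst-case number of bits kept between updates, including hash seeds. The notation $\tilde O$ hides factors polylogarithmic in $n/(\alpha\varepsilon\beta)$, and $\log$ has base two.

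### 1.1 Our Contributions

The table gives the answer up to logarithmic factors, for $\alpha\le\varepsilon^\eta$. In the starred term the lower bound loses a factor $\varepsilon^\eta$.

| | Insertion-only | Dynamic |
|---|---|---|
| No privacy [KNW10] | $\dfrac1{\alpha^2}$ | $\dfrac1{\alpha^2}$ |
| Person-level DP | $\dfrac1{\alpha^2}+\Big(\dfrac1{\alpha\varepsilon^2}\Big)^{*}$ | $\dfrac1{\alpha^2\varepsilon}+\dfrac1{\alpha\varepsilon^2}$ |

Thus, when $\alpha\le\varepsilon^2$, privacy costs only logarithmic factors on insertion-only streams, and it costs a factor $1/\varepsilon$ once deletions are allowed.

**Theorem 1.1 (Guarantees of Our Algorithms).** Let $\alpha,\varepsilon\in(0,1]$, $\beta\in(0,\frac12)$ and $B=\log(4+\alpha^{-1}\log n)$. Algorithm 1 makes one pass and has the following properties.

- **Privacy:** It is $\varepsilon$-DP.
- **Accuracy:** It is $(\alpha,\tau,\beta)$-accurate with $\tau=O\big(\varepsilon^{-1}B\log(B/\beta)\big)$.
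- **Space:** It uses $\tilde O(\alpha^{-2}+\alpha^{-1}\varepsilon^{-2})$ bits on insertion-only streams and $\tilde O(\alpha^{-2}\varepsilon^{-1}+\alpha^{-1}\varepsilon^{-2})$ bits on dynamic streams.
- **Computational efficiency:** Each update, and the final computation, takes time polynomial in $1/\alpha$, $1/\varepsilon$ and $\log(n/\beta)$.

For constant $\alpha,\varepsilon,\beta$ the space is polylogarithmic. No bound on contributions is supplied or assumed.

**Storing few holders.** We hash the items into $m$ *cells*, obtaining a dataset $H$ in which people hold cells. We then estimate how many cells survive the removal of $j$ people. Define

$$g_j(H)=\min_{\substack{y\in[0,1]^n\\ \sum_i y_i\le j}}\ \sum_{c\in[m]}
\begin{cases}0&\text{if $c$ has no holder,}\\ 1&\text{if $c$ has more than $j$ holders,}\\ \max_{i\text{ holds }c}\,(1-y_i)&\text{otherwise.}\end{cases} \tag{2}$$

This is a linear program. The cutoff on the number of holders equals the removal budget $j$, so adding a person shifts the sequence $g_1,g_2,\dots$ by at most one place. We only need $j\le K=\tilde O(1/\varepsilon)$, so storing $K$ holders per cell suffices. This gives the dynamic algorithm.

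**Saving a factor $1/\varepsilon$ without deletions.** On insertion-only streams we store holders only for a random sample $Z$ of the cells. We cancel most of the sampling error using a greedy assignment $G$ of all cells, which costs $\tilde O(1)$ bits per cell.

The difficulty is that one person can change this correction by far more than $\varepsilon$ times the noise we can afford. However, the change has nearly zero mean over $Z$. With logistic noise, its random part affects the privacy loss only at second order.

**Parameters.** Let $T=O(B\log(B/\beta))$ bound the number of calls to TEST below. Set

$$K=\Big\lceil\frac{20T}{\varepsilon}\Big\rceil,\quad \tau_1=192K,\quad \gamma=\frac{\alpha}{15000},\quad \kappa=\sqrt\gamma,\quad \Lambda=\log(100n),$$

$$m=\Big\lceil\frac1{\gamma^2}+\frac{K\Lambda}{\gamma}\Big\rceil,\qquad p=\frac1m\Big(\frac1{\gamma^{3/2}}+\frac{K\Lambda}{\gamma}\Big),\qquad L=\Big\lceil\frac{\kappa m}{K}\Big\rceil .$$

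> **Algorithm 1: Streaming Distinct Count**
>
> **SKETCH**$(N)$, for a power of two $N$:
> 1. For each cell $c\in[m]$, independently draw a $\lceil\log(2/\gamma)\rceil$-wise independent function $h_c:[n]\to[N]$.
> 2. Replace each update to $(i,x)$ by the same update to $(i,c)$ for every $c$ with $h_c(x)=1$. Let $H$ be the resulting dataset.
> 3. *Dynamic streams.* For every cell, maintain a sparse recovery sketch that returns its holders or reports that there are more than $K$.
> 4. *Insertion-only streams.* Initially put each cell in $Z$ independently with probability $p$, and let $G=\emptyset$. Store up to $K+1$ distinct holders of each cell in $Z$. When $(i,c)$ arrives, if $c\notin G$ and $i$ has claimed fewer than $L$ cells, then $i$ claims $c$ and $c$ joins $G$.
>
> **TEST**$(\theta)$, on an unused sketch with $8\theta\le N<16\theta$:
> 1. For $j\in[K]$, let $F_j=g_j(H)$ in the dynamic case. In the insertion-only case, with $H|_Z$ the restriction of $H$ to $Z$, let
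> $$F_j=|G|+\frac{1-\kappa}{p}\Big(g_j(H|_Z)-|G\cap Z|\Big).$$
> 2. Let $t=m\,\varphi(\theta)+37\gamma m$, where $\varphi(a)=1-(1-1/N)^a$.
> 3. Draw logistic noise $\zeta$ of scale $\gamma m$. Accept if $\#\{j:F_j+\zeta\ge t\}+\mathrm{Lap}(K/10)>K/2$.
>
> An insertion-only sketch with $|Z|>6pm$ stores nothing, and its test rejects.
>
> **COUNT**:
> 1. Maintain $T$ independent sketches for each power of two $N\le16n$.
> 2. Binary search over the thresholds $\theta_r=\tau_1(1+\alpha/2)^r\le n$, $r\ge0$. Decide each comparison by a majority of $O(\log(B/\beta))$ tests.
> 3. Return the largest accepted threshold, or $0$ if there is none.

**Lower bounds.** By group privacy, a private lower bound on $\mathrm{DC}(D)$ is usually also a lower bound after any fixed $1/\varepsilon$ people are removed. The algorithm must therefore recognize when many items depend on few people. This takes memory, even under approximate DP.

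**Theorem 1.2 (Space Lower Bounds).** For every $\eta\in(0,1)$ there is a constant $c$ with the following property. Let $\varepsilon\le1$, $\alpha\le1/32$, $\tau\ge1/\varepsilon$ and $n\ge c(\tau/\alpha)^2$. Suppose that a one-pass algorithm is $(\varepsilon,\varepsilon/200)$-DP and $(\alpha,\tau,0.01)$-accurate. Suppose that it uses $s$ bits, not counting a read-only random string.

- **Dynamic streams:** $s=\Omega(\alpha^{-2}\varepsilon^{-1})$. If $\alpha\le\varepsilon^\eta$, then also
$$s\ge \alpha^{-1}\varepsilon^{-2}\big/\big(\varepsilon\tau\log(1/\alpha)\big)^{c}.$$
- **Insertion-only streams:** $s=\Omega(\alpha^{-2})$. If $\alpha\le\varepsilon^\eta$, then also
$$s\ge \alpha^{-1}\varepsilon^{-2+\eta}\big/(2\varepsilon\tau)^{c}.$$
- **Coarse accuracy:** If $\alpha\le(2\varepsilon\tau)^{-c}$, then $s=\Omega(\varepsilon^{-1+\eta})$ on insertion-only streams.

The insertion-only bounds hold even if each person's items arrive together.

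For example, take $\varepsilon=n^{-1/3}$, $\tau=\tilde O(1/\varepsilon)$ and a suitable $\alpha=1/\mathrm{polylog}\,n$. Guarantee (1) then needs $n^{\Omega(1)}$ bits with privacy and $\mathrm{polylog}\,n$ bits without it.

We leave open the factor $\varepsilon^\eta$ for insertion-only streams, and the exact complexity when $1/\alpha$ is subpolynomial in $1/\varepsilon$. Our constants are not optimized, and we have not run experiments. Theorems 1.1 and 1.2 are proved in Appendices A and B.

## 2 Related Work

**Unbounded contributions.** The closest work is [KS23], whose Theorem 1.1 has the form (1) with $\alpha=0$ and one further data-dependent error term. Race-to-the-Top [DFYTM22], applied to $\mathrm{DC}(D;\ell)$, gives (1) with $\alpha=0$ and $\tau=\tilde O(1/\varepsilon)$.

The shifted inverse mechanism of Fang, Dong and Yi [FDY22] works with the count that survives removing $j$ people, and with linear programming relaxations of it. Definition (2) follows their approach and adds the cutoff on holders. Our analysis of the greedy assignment adapts the sensitivity argument of [KS23] to stream order. These earlier algorithms all assume access to the whole dataset, and we know of no previous sublinear-space algorithm achieving (1).

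**Private sketches.** Small private sketches are known when privacy protects a single item [SST20, PS21, DTT22]. Cummings et al. [CEM+25] study space under continual release.

General transformations [Tět22, BGMZ23] privatize an estimator of a low-sensitivity function by running it at relative accuracy about $\alpha\varepsilon$. Even for the ordinary distinct count this costs $(\alpha\varepsilon)^{-2}$ bits. Hiding concentrated estimation error behind additive noise is Tětek's idea, and Lemma A.3 is a second-order version of it. Our hashing into cells comes from Bar-Yossef et al. [BJKST02].

**Memory costs of privacy.** Dinur et al. [DSWZ23] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] give an unconditional separation for continually releasing the number of active people in a stream with deletions. Their result uses constant $\varepsilon$ and many outputs. Our separation uses one output and no deletions, but needs small $\varepsilon$, as Theorem 1.1 shows it must.

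**Streaming lower bounds.** We use deletions as Dark and Konrad [DK20] do for Augmented Bi-Index. Lemma B.2 follows the Fourier method for hidden matching and hypermatching [GKKRW07, VY11], with parities replaced by Shamir secret sharing. Assadi, Khanna and Li [AKL17] embedded hidden hypermatchings in Ruzsa–Szemerédi graphs to prove lower bounds for matching size. We need the stronger *matching-contractors* of Assadi et al. [ABLLW25]. Lemma B.4 builds ones with the required parameters by a geometric method in the style of Behrend and of [AMS12].

## 3 Technical Background

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(S)\in E]\le e^\varepsilon\,\mathbb P[M(S')\in E]+\delta$ for all neighboring streams $S,S'$ and all events $E$. It is $\varepsilon$-DP if $\delta=0$. We use adaptive composition, the Laplace mechanism and group privacy [DR14]. The last says that if $S,S'$ differ in $k$ people, then $\mathbb P[M(S)\in E]\le e^{k\varepsilon}(\mathbb P[M(S')\in E]+k\delta)$.

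Logistic noise of scale $b$ has distribution function $\sigma(x/b)$, where $\sigma(x)=1/(1+e^{-x})$. We treat noise sampling as exact.

A set of items or cells has *load at most $\lambda$* if its members can be assigned to their holders with nobody receiving more than $\lambda$. Thus $\mathrm{DC}(D;\ell)$ is the largest size of a set of load at most $\ell$.

We also use four standard facts.

**Fact 3.1 (Chernoff).** A sum of independent indicators with mean at most $\mu$ exceeds $x\ge6\mu$ with probability at most $2^{-x}$.

**Fact 3.2 (Sparse recovery).** A vector in $\{0,\dots,n^2\}^n$ has a linear sketch of $O(K\log(n/\delta))$ bits with the following guarantee. With probability $1-\delta$, and in time $\mathrm{poly}(K,\log(n/\delta))$, the decoder returns the vector if it is $K$-sparse and otherwise reports that it is not. (Keep $2K$ Reed–Solomon syndromes modulo a large prime, and verify the decoded vector with a random polynomial fingerprint.)

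**Fact 3.3 (Strong data processing [AG76]).** Let $z$ be uniform on $\{0,1\}^r$ and jointly distributed with $V$. Obtain $w$ by flipping each bit of $z$ with probability $(1-\rho)/2$, independently of everything else. Then $I(w;V)\le\rho^2I(z;V)$.

**Fact 3.4 (Hypercontractivity [O'D14, Ch. 10]).** For $f:\mathbb F_q^r\to\mathbb R$ and $\delta\in(0,1]$, we have $\sum_v(\delta/q)^{|v|}|\hat f(v)|^2\le\|f\|_{1+\delta}^2$. Here $|v|$ is Hamming weight and norms use the uniform measure.

## A Proofs for the Algorithms

The parameters satisfy $p\le1$ and

$$\frac{\kappa m}{K}\le L\le\frac{2\kappa m}{K},\qquad \frac1{\kappa p}\le\gamma m,\qquad \frac{K\Lambda}{p}\le\gamma m. \tag{3}$$

The *ideal test* is TEST with exact sparse recovery and no limit on $|Z|$. Run each recovery sketch with failure probability $1/(300Km)$. By Facts 3.1 and 3.2, the real and ideal tests then disagree with probability at most $1/(300K)$.

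**Lemma A.1 (Properties of $g_j$).**

(a) $g_{j+1}(H)\le g_j(H)\le\mathrm{DC}(H)$.

(b) If $H'$ is $H$ with one more person, then $g_{j+1}(H')\le g_j(H)\le g_j(H')$.

(c) Adding a cell to $Z$ increases $g_j(H|_Z)$ by an amount in $[0,1]$.

(d) If $A$ has load at most $\lambda$ in $H$, then $g_j(H)\ge|A|-j\lambda$.

*Proof.* Each summand of (2) lies in $[0,1]$, which gives (c) and the second half of (a). Increasing $j$ enlarges the feasible set and increases no summand, which gives the first half.

For fixed $j$ and $y$, adding a person decreases no summand, so $g_j(H)\le g_j(H')$. Now take an optimal $y$ for $g_j(H)$ and raise the new person's coordinate to $1$. This is feasible for $j+1$. A cell with at most $j$ holders in $H$ has at most $j+1$ in $H'$, and its summand is unchanged. Every other cell already contributed $1$. This proves (b).

For (d), a cell assigned to $i$ contributes at least $1-y_i$, so the total is at least $|A|-\lambda\sum_iy_i$. ∎

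**Lemma A.2 (Sensitivity of the greedy set).** If adding one person's updates changes $G$ to $G'$, then $G\subseteq G'$ and $|G'\setminus G|\le L$.

*Proof.* Run the two executions together. We maintain that $G\subseteq G'$ and that each original person has claimed no more cells in the second run than in the first.

The new person's updates preserve this invariant, as do updates on which both runs act alike. Suppose that $i$ claims $c$ in the first run only. Then $i$ had spare capacity in both runs, so $c$ was already in $G'$. Suppose that $i$ claims $c$ in the second run only. Then $c\notin G$, so $i$ already had $L$ cells in the first run. In both cases the invariant persists.

Summing the claims gives $|G'|\le|G|+L$. ∎

**Lemma A.3 (Logistic noise hides centered fluctuations).** Let $X$ be a function of at most $L$ independent $\mathrm{Bernoulli}(p)$ bits, each of which can change $X$ by at most $1/p$. Let $\zeta$ be independent logistic noise of scale $\gamma m$. Then replacing $X$ by $\mathbb EX$ changes each of $\mathbb P[X+\zeta\ge t]$ and $\mathbb P[X+\zeta<t]$ by a factor of at most $e^{2/K}$.

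*Proof.* Put $\xi=(X-\mathbb EX)/(\gamma m)$ and $u=(\mathbb EX-t)/(\gamma m)$. The first probability is $\mathbb E\,\sigma(u+\xi)$.

The increments of the Doob martingale of $\xi$ have magnitude at most $1/(p\gamma m)\le1$ and conditional variance at most $1/(p\gamma^2m^2)$. By (3), these variance bounds sum to at most $L/(p\gamma^2m^2)\le2/K$. Hence $\mathbb E\xi^2\le2/K$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\mathbb Ee^{a\xi}\le e^{2/K}$ for $|a|\le1$.

The function $\psi=\ln\sigma$ has $0<\psi'<1$ and $-\frac14\le\psi''\le0$. Therefore

$$\psi'(u)\,\xi-\xi^2/8\ \le\ \psi(u+\xi)-\psi(u)\ \le\ \psi'(u)\,\xi .$$

Exponentiate and take expectations, using Jensen's inequality on the left. This bounds the first probability. The second follows by negating $X$ and $t$. ∎

**Lemma A.4 (Privacy of one test).** TEST is $(20/K)$-DP.

*Proof.* Fix the hash functions, so that neighboring streams hash to neighboring streams. Let $(H,G)$ come from the smaller stream and $(H',G')$ from the larger. We pass between the two ideal tests through the hybrid $(H,G')$.

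*From $(H',G')$ to $(H,G')$.* Fix $Z$ and $\zeta$. By Lemma A.1(b), the count $\#\{j:F_j+\zeta\ge t\}$ changes by at most one. The Laplace noise bounds the privacy loss by $10/K$. For dynamic streams this is the only step.

*From $(H,G')$ to $(H,G)$.* Fix the Laplace noise. Since $F_j$ is nonincreasing in $j$, the test is now either constant or the event $F_j+\zeta\ge t$ for a fixed $j$. Also fix $Z$ outside $\Delta=G'\setminus G$.

Let $X$ and $X'$ be the values of $F_j$ computed with $G$ and with $G'$. By Lemmas A.1(c) and A.2, both satisfy the hypothesis of Lemma A.3. Moreover,

$$\mathbb EX'-\mathbb EX=|\Delta|-(1-\kappa)|\Delta|\in[0,\kappa L]\subseteq[0,2\gamma m/K].$$

Since $\ln\sigma$ is $1$-Lipschitz, this shift costs $2/K$. Adding two applications of Lemma A.3 bounds the loss of this step by $6/K$.

*From ideal to real.* Each outcome of the ideal test has probability at least $\frac12e^{-5}>1/300$. So the real probabilities are within a factor $1\pm1/K$ of the ideal ones, which adds at most $3/K$ to the loss. ∎

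**Lemma A.5 (Accuracy of the scores).** Fix the hashed stream and consider the ideal test.

(a) With probability at least $0.99$, every $F_j\le\mathrm{DC}(H)+25\gamma m$.

(b) If a set $A$ of cells has load at most $\lambda$, then with probability at least $0.97$, every $F_j\ge|A|-8K\lambda-61\gamma m$.

*Proof.* The dynamic case is Lemma A.1(a,d). For the insertion-only case, write $\mathrm{est}(X)=|X\cap Z|/p$ and note that $G$ does not depend on $Z$. For fixed $X$, Chebyshev's inequality gives $|\mathrm{est}(X)-|X||\le10\sqrt{|X|/p}$ with probability at least $0.99$. Since $10\sqrt{|X|/p}\le\kappa|X|+25/(\kappa p)$, this event implies

$$(1-2\kappa)|X|-25\gamma m\ \le\ (1-\kappa)\,\mathrm{est}(X)\ \le\ |X|+25\gamma m. \tag{4}$$

(a) Let $U\supseteq G$ be the set of held cells. Then $F_j\le|G|+(1-\kappa)\,\mathrm{est}(U\setminus G)$, and (4) applies.

(b) Every cell of $A\setminus G$ is assigned to someone who has claimed $L$ cells. There are at most $m/L\le K/\kappa$ such people, so $\kappa|A\setminus G|\le K\lambda$. By (4), with probability at least $0.99$,

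$$(1-\kappa)\,\mathrm{est}(A\setminus G)\ge|A\setminus G|-2K\lambda-25\gamma m. \tag{5}$$

Next, let $X$ be a fixed set of load at most $\lambda'$. By Fact 3.1 and a union bound over people, $X\cap Z$ has load at most $6p\lambda'+\Lambda$ with probability at least $0.99$. Lemma A.1(d) and (3) then give

$$g_j(H|_Z)/p\ge\mathrm{est}(X)-6K\lambda'-\gamma m\qquad\text{for all }j\le K. \tag{6}$$

If $|G\setminus A|>6KL$, apply (6) to $X=A\cup G$ with $\lambda'=\lambda+L$. Together with (5),

$$F_j\ge|A\cup G|-6KL-8K\lambda-26\gamma m\ge|A|-8K\lambda-26\gamma m.$$

Otherwise $|G\setminus A|\le12\kappa m$. By (3), $\kappa m/p\le\gamma^2m^2$. So with probability at least $0.99$ we have $\mathrm{est}(G\setminus A)\le|G\setminus A|+35\gamma m$. Applying (6) to $X=A$ and using (5),

$$F_j\ge|G|+(1-\kappa)\big(\mathrm{est}(A\setminus G)-\mathrm{est}(G\setminus A)\big)-6K\lambda-\gamma m\ge|A|-8K\lambda-61\gamma m.\qquad∎$$

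**Lemma A.6 (Accuracy of one test).** Let $\theta\ge\tau_1$. If $\mathrm{DC}(D)\le\theta$, then TEST$(\theta)$ rejects with probability at least $0.9$. If $\mathrm{DC}(D;\ell)\ge(1+\alpha/2)\theta+2\tau_1\ell$ for some $\ell$, then it accepts with probability at least $0.9$.

*Proof.* Consider a fixed set of $a\le N$ items, and put $b=\lceil\log(2/\gamma)\rceil$. The probability that the set hits a given cell lies between the inclusion–exclusion sums of orders $b-1$ and $b$, and so does $\varphi(a)$. These sums differ by $\binom abN^{-b}\le1/b!\le\gamma$. Cells are independent and $\sqrt m\le\gamma m$. By Chebyshev's inequality, the set therefore hits $m\varphi(a)\pm6\gamma m$ cells with probability at least $0.99$.

Outside an event of probability $0.03$, we also have $|\zeta|\le5\gamma m$, the Laplace noise is smaller than $K/2$ in magnitude, and the real test agrees with the ideal one.

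*Rejection.* If $\mathrm{DC}(D)\le\theta$, these events and Lemma A.5(a) give $F_j+\zeta\le m\varphi(\theta)+36\gamma m<t$ for every $j$.

*Acceptance.* Let $\ell'=\min\{\ell,\lceil2\theta/\tau_1\rceil\}$, so that $\tau_1\ell'\le3\theta$. If $\ell'<\ell$, truncating each person's assigned set gives

$$\mathrm{DC}(D;\ell')\ge(\ell'/\ell)\,\mathrm{DC}(D;\ell)\ge2\tau_1\ell'\ge2\theta+\tau_1\ell'.$$

So in either case there is a set of exactly $\lceil(1+\alpha/2)\theta+\tau_1\ell'\rceil\le N$ items with load at most $\ell'$. Let $A$ be the set of cells it hits. Since $\varphi'\ge1/(4N)$ on $[0,N]$, with probability at least $0.99$,

$$|A|\ge m\varphi(\theta)+\frac{m(\alpha\theta/2+\tau_1\ell')}{4N}-6\gamma m.$$

Assign each cell of $A$ to the person who was assigned an item hitting it. By Fact 3.1, $A$ has load at most $\lambda=6m\ell'/N+\Lambda$ with probability at least $0.99$. Our choice $\tau_1=192K$ gives $8K\lambda\le m\tau_1\ell'/(4N)+8\gamma m$. Lemma A.5(b) and $N<16\theta$ now yield, for every $j$,

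$$F_j+\zeta\ge m\varphi(\theta)+\alpha m/128-80\gamma m\ge t.$$

The failure probabilities sum to at most $0.08$. ∎

*Proof of Theorem 1.1.*

**Privacy:** There are at most $T$ tests, each on a fresh independent sketch. By Lemma A.4 and composition, the total loss is at most $20T/K\le\varepsilon$.

**Accuracy:** The search makes $O(B)$ comparisons. With probability at least $1-\beta$, every majority vote is as Lemma A.6 prescribes. Then every accepted threshold is below $\mathrm{DC}(D)$, so $\nu\le\mathrm{DC}(D)$.

The next threshold $\theta$ above $\nu$ either was rejected or exceeds $n$. Hence $\mathrm{DC}(D;\ell)<(1+\alpha/2)\theta+2\tau_1\ell$ for all $\ell$. If $\nu>0$, then $\theta=(1+\alpha/2)\nu$, and so $\nu\ge(1-\alpha)\mathrm{DC}(D;\ell)-2\tau_1\ell$. If $\nu=0$, then $\theta=\tau_1$, and so $\mathrm{DC}(D;\ell)<4\tau_1\ell$. Thus (1) holds with $\tau=4\tau_1$.

**Space:** There are $O(T\log n)$ sketches. A dynamic sketch uses $\tilde O(mK)=\tilde O(K/\gamma^2+K^2/\gamma)$ bits. An insertion-only sketch uses

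$$\tilde O(m+pmK)=\tilde O(\gamma^{-2}+K\gamma^{-3/2}+K^2/\gamma)$$

bits. The middle term is the geometric mean of the other two and can be dropped.

**Computational efficiency:** An update touches at most $m$ cells per sketch. A test solves $K$ linear programs, each with $O(mK)$ variables and constraints, since only stored holders need variables. ∎

## B Proofs of the Lower Bounds

Fix an algorithm as in Theorem 1.2 and let $k=\lfloor1/\varepsilon\rfloor$. The parameters of Algorithm 1 play no role here, and we reuse their letters. For any stream and any fixed set $S$ of at most $2k$ people, group privacy and (1) give

$$\mathbb P[\nu>\mathrm{DC}(D\setminus S)]\le e^2(0.01+2k\varepsilon/200)<0.15. \tag{7}$$

**The reduction.** Let $q$ be prime. A *host* is a bipartite graph between some rows and $W$ columns. There are $Q=qW$ items $(x,a)$, where $x$ is a column and $a\in\mathbb F_q$.

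Alice labels the edges independently and uniformly from $\mathbb F_q$. For each row $i$ and each $a$, she creates a person $(i,a)$. This person holds $(x,a)$ whenever $(i,x)$ is an edge whose label is not $a$. She runs the algorithm on these people.

Bob receives the memory state, the random string, and a matching $(i_e,x_e)_{e\in[r]}$ chosen independently of the labels. In the dynamic case he also receives the labels of some other edges, and he deletes the pairs that came from those edges. Let $V$ be everything he receives. Let $z\in\mathbb F_q^r$ be the labels on the matching.

We require a set of at most $k/q$ unmatched rows, the *core*, such that every remaining non-matching edge at a column $x_e$ comes from the core. The core rows account for at most $k$ people.

Given $E\subseteq[r]$ and $w\in\mathbb F_q^E$, Bob can *query* $w$. For every item except the $(x_e,w_e)$ with $e\in E$, he inserts a new person who holds just that item. Call $(x_e,w_e)$ *exposed* if $w_e=z_e$. Then:

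- An exposed item has no holder outside the core.
- The other items have distinct holders outside the core, namely Bob's new people and the people $(i_e,w_e)$.

The stream will always be independent of the algorithm's random string, so (1) and (7) apply to it. The next two lemmas bound $I(z;V)$ from below. We then choose hosts that bound it from above.

**Lemma B.1 (Detecting correlation).** If $q=2$, $r=\lceil\alpha^{-2}+\tau/\alpha\rceil$ and $W\le2r$, then $I(z;V)\ge1/(1024\alpha^2)$.

*Proof.* Take $E=[r]$ and let $X$ be the number of exposed items. Note that $\alpha Q+\tau\le5\alpha r$ and $\sqrt r\le\alpha r$. In both experiments below $X$ is binomial, so it is within $5\alpha r$ of its mean with probability at least $0.99$.

First let $w$ be uniform and independent of everything else. Since $\mathrm{DC}(D;1)\ge Q-X$, accuracy gives $\nu\ge Q-r/2-10\alpha r$ with probability at least $0.98$.

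Next let $w$ be a noisy copy of $z$ as in Fact 3.3, with $\rho=32\alpha$. Applying (7) to the core gives $\nu\le Q-X\le Q-r/2-11\alpha r$ with probability at least $0.84$.

The output is a function of $(V,w)$, so the two laws of $(V,w)$ are at total variation distance at least $0.82$. The first law is the product of the marginals of the second. Pinsker's inequality gives $I(w;V)\ge1$ under the second law, and Fact 3.3 completes the proof. ∎

**Lemma B.2 (Detecting overloaded people).** Let $d\ge3$ be an integer and let $q\ge64d\tau/k$ be prime. Put

$$m=100kq^d,\qquad r=4mq,\qquad h=m^{d/(d+1)}/(400q).$$

If $W\le k/(2\alpha)$, then $I(z;V)\ge h/20$.

Since $q\ge192$, these parameters satisfy

$$h\ge20\,k^{d/(d+1)},\qquad h/r\ge k^{-1/(d+1)}/(16000q^3). \tag{8}$$

*Proof.* Draw $m$ disjoint ordered $q$-tuples from $[r]$ uniformly at random, and call them *groups*. Let $E$ be their union. Index the positions in each group by $\mathbb F_q$.

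Fix a bit $\omega$. For each group, independently draw a polynomial $P(X)=\omega X^d+P_0(X)$, where $P_0$ is uniform of degree less than $d$. If $e$ is in position $a$ of that group, set $w_e=z_e+P(a)$. Bob is given the groups and $w$. He queries $w$, and for each group he inserts one more person, who holds its $q$ items $(x_e,w_e)$.

*Bob can recover $\omega$.* If $\omega=1$, each polynomial has at most $d$ roots, so each group has at most $d$ exposed items. Thus $\mathrm{DC}(D;d)=Q$. With probability at least $0.99$,

$$\nu\ge Q-\alpha Q-\tau d>Q-kq.$$

If $\omega=0$, the number of zero polynomials is binomial with mean $100k$. It is at least $k$ with probability at least $0.98$. Removing the core and the people of $k$ such groups destroys $kq$ items. By (7), $\nu\le Q-kq$ with probability at least $0.83$.

Hence the two laws of $(V,\text{groups},w)$ are at total variation distance at least $0.8$.

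*Recovering $\omega$ requires information.* Suppose that $I(z;V)<h/20$. Let $f_V$ be the density of $z$ given $V$, relative to the uniform measure. The variable $\log f_V(z)$ has mean $I(z;V)$, and its negative part has mean at most $1$. As $h\ge20$, Markov's inequality gives

$$\mathbb P[f_V(z)>2^h]\le(I(z;V)+1)/h\le0.1.$$

Fix $V$ and let $f=f_V\cdot\mathbf 1[f_V\le2^h]$. Then $\|f\|_2^2\le2^h$ and $\|f\|_{1+\delta}^2\le4^{\delta h}$. For $1\le j\le h$, Fact 3.4 with $\delta=j/h$ gives

$$\sum_{|v|=j}|\hat f(v)|^2\le(4qh/j)^j. \tag{9}$$

Call $v\ne0$ *alive* if its support lies in $E$ and meets each group in either no positions or more than $d$. For either $\omega$, any $d$ values of $P$ are independent and uniform. Consider the measure that $f$ induces on $w$, given the groups. Its Fourier coefficient at $v\ne0$ therefore vanishes unless $v$ is alive, and it always has magnitude at most $|\hat f(v)|$.

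Let $|v|=j$ and $u=\lfloor j/(d+1)\rfloor$. If $v$ is alive, then $u\ge1$ and the support of $v$ lies in some $u$ groups. For $j\le h\le m$, this has probability at most

$$\binom mu\Big(\frac{u}{4m}\Big)^j\le e^u4^{-j}\Big(\frac um\Big)^{j-u}\le\Big(\frac jm\Big)^{jd/(d+1)}.$$

For $j>h$, the support lies in $E$ with probability at most $4^{-h}$. Combining these bounds with (9),

$$\mathbb E\sum_{v\text{ alive}}|\hat f(v)|^2\le\sum_{j>d}\Big(\frac{4qh}{m^{d/(d+1)}}\Big)^j+2^h4^{-h}\le\sum_{j\ge4}100^{-j}+2^{-20}<10^{-4}.$$

By Parseval and Cauchy–Schwarz, for either $\omega$ the induced measure is at expected $L^1$ distance at most $0.01$ from the uniform measure of mass $\mathbb Ef$. Restoring the discarded mass, the two laws are at total variation distance at most $0.11$. This is a contradiction. ∎

We next use two consequences of the chain rule for independent labels. Conditioning on further labels cannot decrease the information that the memory has about a given label. Also, the amounts of information it has about disjoint sets of labels sum to at most $s$, even conditioned on labels outside those sets.

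**Lemma B.3 (A host for dynamic streams).** For $W\ge2r$, the dynamic reduction can be arranged so that $I(z;V)\le2qrs/(kW)$.

*Proof.* Take the complete bipartite graph with $r+\lfloor k/q\rfloor$ rows and $W$ columns, and a uniformly random ordered matching of size $r$. Bob receives and deletes all non-matching edges between matched rows and matched columns. The unmatched rows form the core.

By the chain rule, $I(z;V)\le\sum_e\iota_e$. Here $\iota_e$ is the information that the memory has about $z_e$, given the matching, the random string, and all other labels in the matched $r\times r$ submatrix.

Fix the other $r-1$ matching edges. Then $(i_e,x_e)$ is uniform in the block of unused rows and columns, which has $(\lfloor k/q\rfloor+1)(W-r+1)\ge kW/(2q)$ entries. All the conditioned labels lie outside this block. Condition on every label outside the block and average over its entries. This gives $\iota_e\le2qs/(kW)$. ∎

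Without deletions, suppose that the host is a union of $J$ edge-disjoint matchings, each with a suitable core. Giving Bob a uniformly random one yields

$$I(z;V)\le s/J. \tag{10}$$

**Lemma B.4 (A host for insertion-only streams).** Let $C\ge2$, $R\ge1$ and $r\ge C$ be integers, and let $b=\lfloor\log_Cr\rfloor$. There is a host with at most $W_0=4r\,2^b(R+1)^{2C^2}$ vertices on each side that is a union of at least $(C/5)^b/(bC^2)$ edge-disjoint matchings of size $r$. Each matching has a core of at most $2r/R$ rows.

*Proof.* The number of $u\in\mathbb Z^b$ with $\|u\|^2\le b$ is at most $e^b\sum_ue^{-\|u\|^2}\le5^b$. Take the most common norm in $[C]^b$ and select vectors of that norm greedily. This gives a set $\mathcal V$ of at least $(C/5)^b/(bC^2)$ vectors with equal norms and pairwise squared distances at least $b$.

Start with rows $[C]^b$ and columns $[2C]^b$. For $v\in\mathcal V$, the *$v$-level* of a row $y$ is $\lfloor2\langle y,v\rangle/b\rfloor\in\{0,\dots,2C^2\}$. Let $F(t)$ count the rows of $v$-level at least $t$. Let $t_v$ be the first $t\ge0$ with $F(t+1)\le F(t)/(R+1)$. Then $t_v\le2C^2$ and $F(t_v)\ge C^b/(R+1)^{2C^2}$.

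Match each row $y$ of level $t_v$ to the column $y+v$. This matching has size $r_v\ge F(t_v)/2$, and at most $r_v/R$ rows have a higher level. Matchings for different $v$ are edge-disjoint, because an edge determines $v$.

Any other edge at the column $y+v$ comes from a row $y'=y+v-v'$ with $v'\ne v$. Since the norms are equal,

$$\langle y',v\rangle=\langle y,v\rangle+\tfrac12\|v-v'\|^2\ge\langle y,v\rangle+b/2.$$

So $y'$ has $v$-level above $t_v$, and the rows of higher level form a core.

Finally, take disjoint copies of this graph. For each $v$, combine its matchings in $\lceil r/r_v\rceil\le2r/r_v$ copies and discard edges until $r$ remain. The combined core has at most $2r/R$ rows. At most $4r(R+1)^{2C^2}/C^b$ copies are needed, which gives the bound $W_0$. ∎

*Proof of Theorem 1.2.* Every construction below uses $O_\eta((\tau/\alpha)^2)$ people and items. Without deletions, Alice and Bob update disjoint sets of people, so each person's items can arrive together.

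**Dynamic streams:** Lemmas B.1 and B.3 with $W=2r$ give $s\ge k/(2048\alpha^2)$.

For the second bound, let $q$ be the least prime that is at least $64(\tau/k)\log(1/\alpha)$. Then $q=O(\varepsilon\tau\log(1/\alpha))$. Let $d$ be the largest integer with $1600q^{d+1}\le1/\alpha$.

If $d<3$, then $\varepsilon^{-\eta}\le1/\alpha\le q^6$, and the claim follows from $s\ge1$. Otherwise $3\le d\le\log(1/\alpha)$, and $W=\lfloor k/(2\alpha)\rfloor$ is at least $800kq^{d+1}=2r$. Lemmas B.2 and B.3, together with (8), give

$$s\ge\frac{kW}{40q}\cdot\frac hr=\Omega\Big(\frac{k^{2-1/(d+1)}}{\alpha q^4}\Big).$$

By maximality of $d$, we have $k^\eta\le1/\alpha<q^{d+4}\le q^{2(d+1)}$. Hence $k^{1/(d+1)}\le q^{2/\eta}$, and $s=\Omega\big(k^2/(\alpha q^{4+2/\eta})\big)$.

**Insertion-only streams:** Let the host be a single matching with an empty core. Lemma B.1 and (10) give $s=\Omega(\alpha^{-2})$.

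For the second bound, put $d=\lceil2/\eta\rceil\ge3$ and $C=2^{\lceil8/\eta\rceil}$. Let $q$ be the least prime that is at least $\max\{C,64d\tau/k\}$, so that $q=O_\eta(\varepsilon\tau)$. Take $r=400kq^{d+1}$ as in Lemma B.2, and apply Lemma B.4 with $R=800q^{d+2}$. The cores have at most $k/q$ rows. Since $2^b\le r^{\eta/8}$ and $b5^b\le8^b$, the number $J$ of matchings and the size $W_0$ satisfy

$$J\ge r^{1-3\eta/8}/C^3,\qquad W_0\le r^{1+\eta/8}q^{O_\eta(1)}.$$

Suppose that $W_0>k/(2\alpha)$. As $1/\alpha\ge k^\eta$, both $k$ and $1/\alpha$ are then at most $q^{O_\eta(1)}$, and the claim follows from $s\ge1$.

Otherwise use $\lfloor k/(2\alpha W_0)\rfloor$ disjoint copies of the host. Lemma B.2, (8) and (10) give

$$s\ge\frac{k}{4\alpha W_0}\cdot J\cdot\frac h{20}\ \ge\ \frac k\alpha\cdot r^{1-\eta/2}\cdot\frac hr\cdot q^{-O_\eta(1)}\ \ge\ \frac{k^{2-\eta}}{\alpha\,q^{O_\eta(1)}}.$$

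**Coarse accuracy:** Keep these values of $d$, $q$ and $r$, and let the host be a single matching, so that $W=r$. For $c$ large enough, $\alpha\le(2\varepsilon\tau)^{-c}$ implies $r\le k/(2\alpha)$. Lemma B.2, (8) and (10) give $s\ge k^{d/(d+1)}=\Omega(\varepsilon^{-1+\eta})$. ∎
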